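# The Ising $p+s$ spin glass at zero temperature, for large $p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Parisi measure of the Ising spin glass with mixture $\lambda q^p+(1-\lambda)q^s$ and no external field, for all $p$ above an absolute constant and all $s>p$. At zero and low temperature we find three phases, and we locate their boundaries up to absolute constant factors in $1-\lambda$. Apart from the origin, the support in these phases is one interval, an atom and an interval, or two intervals. The smallest $s$ for which the support can have a second gap is of order $\sqrt p\,2^p$. Below this order, no mixture of the degrees $p,\dots,s$ has a second gap at any temperature. Above it, some $p+s$ model has a 2-RSB phase.

## 1. Introduction and main results

Fix integers $s>p\ge3$ and a weight $\lambda\in[0,1]$. The Ising $p+s$ model is the centered Gaussian field $H_N$ on $\{\pm1\}^N$ with covariance
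$$\mathbb E H_N(\sigma^1)H_N(\sigma^2)=N\xi\Big(\frac1N\sum_{i\le N}\sigma^1_i\sigma^2_i\Big),\qquad \xi(q)=\lambda q^p+(1-\lambda)q^s. \tag{1.1}$$
We will also consider the more general mixtures
$$\xi(q)=\sum_{k=p}^s c_kq^k,\qquad c_k\ge0,\qquad \sum_kc_k=1. \tag{1.2}$$

For $\beta\in(0,\infty]$, let $\mathcal U_\beta$ be the set of nondecreasing, right-continuous, integrable functions $\gamma:[0,1)\to[0,\infty)$ with $\gamma\le\beta$. Given $\gamma\in\mathcal U_\beta$, let $\Phi$ solve
$$\Phi_q+\frac{\xi''(q)}2\big(\Phi_{xx}+\gamma(q)\Phi_x^2\big)=0,\qquad \Phi(1,x)=\frac1\beta\log(2\cosh\beta x),$$
with $\Phi(1,x)=|x|$ when $\beta=\infty$. The Parisi formula [15, 17] reads
$$\lim_{N\to\infty}\frac1{\beta N}\log\sum_\sigma e^{\beta H_N(\sigma)}=\min_{\gamma\in\mathcal U_\beta}\Big(\Phi(0,0)-\frac12\int_0^1q\,\xi''(q)\gamma(q)\,dq\Big).$$
For $\beta=\infty$ it holds with $N^{-1}\max_\sigma H_N(\sigma)$ on the left [4]. For uniqueness of the minimizer see [3, 9].

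We call the measure $d\gamma$ induced by the minimizer, including the mass $\gamma(0)$ at the origin, the *Parisi measure*. Its support in $[0,1)$ is denoted by $S$.

Auffinger and Zhou [6] found the zero temperature support for the mixture (1.1) on the sphere. This paper addresses the same question on the hypercube, where the functional is no longer explicit. We use the following terms.

**Definition 1 (gaps, $k$-RSB).** A *gap* is a nonempty open interval that is disjoint from $S$ and has both endpoints in $S$. The model is $k$-RSB if $S$ has exactly $k+1$ points.

**Definition 2 (1-FRSB).** A *band* is a connected component of $S$ that has positive length and does not contain $0$. The model is 1-FRSB if $S=\{0\}\cup\mathcal I$ for a band $\mathcal I$.

**Definition 3 (2-FRSB).** The model is *2-FRSB with an atom* if $S=\{0,q_1\}\cup\mathcal I$, where $\mathcal I$ is a band and $0<q_1<\min\mathcal I$. It is *2-FRSB with two bands* if $S=\{0\}\cup\mathcal I'\cup\mathcal I$ for two distinct bands.

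There are absolute constants $K$ and $p_0$ such that the four results below hold whenever $p\ge p_0$. We say that a property holds *at zero and low temperature* if it holds for all $\beta\in[\beta_0,\infty]$, where $\beta_0<\infty$ may depend on $\xi$.

Our first theorem shows that an exponentially wide range of degrees is needed to produce a second gap.

**Theorem 1 (one gap).** *Let $p\ge p_0$ and let $\xi$ be as in (1.2). Suppose that*
$$s\le \sqrt p\,2^p/K\qquad\text{or}\qquad \xi'''(1)\le p\,4^p/K .$$
*Then for every $\beta\in(0,\infty]$, either $S=\{0\}$, or the model is 1-RSB, or it is 1-FRSB. At zero and low temperature it is 1-FRSB.*

We now turn to the $p+s$ model with arbitrary $s$. Put $\eta=1-\lambda$ and
$$\eta_-=\max\Big(\frac{p^2}{s^2},\frac{p\,4^p}{s^3}\Big),\qquad \eta_*=\frac{p^4}{16^p},\qquad \eta_+=\frac1{\sqrt p\,2^p}.$$

**Theorem 2 (1-FRSB/2-FRSB).** *Let $s>p\ge p_0$. At zero and low temperature, the model (1.1) is*

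*(i) 1-FRSB when $\eta\le\eta_-/K$ or $\eta\ge K\eta_+$;*

*(ii) 2-FRSB with an atom when $K\max(\eta_-,\eta_*)\le\eta\le\eta_+/K$;*

*(iii) 2-FRSB with two bands when $K\eta_-\le\eta\le\eta_*/K$.*

*For $\beta=\infty$ the last band has the form $[q,1)$. In cases (ii) and (iii) the second gap contains $1-1/s$.*

The number of gaps can be controlled at every temperature, and also across the boundaries $\eta_*$ and $\eta_+$.

**Theorem 3 (at most two gaps).** *Let $s>p\ge p_0$ and $\beta\in(0,\infty]$. If $\eta\notin(\eta_-/K,K\eta_-)$, then the model (1.1) has at most two gaps. Under the hypothesis of Theorem 2(i) it has at most one.*

**Corollary 4.** *Under the hypotheses of Theorem 2(ii), the model is 2-RSB for all $\beta$ in some nonempty open interval.*

**Remark 1.** The range in Theorem 2(ii) is nonempty once $s\ge K\sqrt p\,2^p$. So the bound on $s$ in Theorem 1 is optimal up to a constant factor, and two terms suffice to show this.

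**Remark 2.** We do not compute $K$ or $p_0$. We do not show that each of the three excluded windows contains only one transition, and we do not bound the number of gaps inside the window around $\eta_-$.

We close this section with the history of the problem and the new part of the argument. On the sphere, the phases of the $p+s$ model were predicted by Crisanti and Leuzzi [10] and established at zero temperature in [6]. Zhou [18] then treated mixtures with more terms.

On the hypercube, Gardner [12] predicted that the pure $p$-spin model passes from replica symmetry to 1-RSB and then to full replica symmetry breaking. The support is known to be infinite at zero temperature [5]. At positive temperature the Parisi measure has a smooth density on any open interval in its support [2].

Complete descriptions of $S$ at low temperature are recent. Lopatto [14] proved that $S$ is an interval in the Sherrington–Kirkpatrick model, and H.-B. Chen [7] treated zero temperature. Zhou [19] proved Gardner's prediction for every pure model with $p\ge3$, including uniqueness of the two critical temperatures, which Theorem 1 does not address. Aronow and Lopatto [1] obtained replica symmetry breaking of arbitrary finite depth. We know of no earlier phase diagram for the Ising $p+s$ family.

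We use two things from [14]: the shape inequalities and covariance identity recalled in Theorem 6, and the strategy of examining an interior maximum in a gap. Our contribution is to measure everything in one length scale, the width $1/\Phi_{xx}(q,0)$. Scaling descriptions near $q=1$ are familiar in physics [16]. Here the width is monotone, and on $S$ it is comparable to an explicit function of $\xi$. A gap is forced wherever that function is far from monotone. A quantitative form of Lopatto's argument excludes the remaining gaps.

## 2. Boundaries and examples

We have $\eta_*\ll\eta_+$. The boundary $\eta_-$ decreases in $s$. It meets $\eta_+$ at $s=\sqrt p\,2^p$ and $\eta_*$ at $s=4^p/p$. As in [6], the pairs $(p,s)$ therefore fall into three regions. The table lists the zero temperature phases in order of increasing $\eta$, outside the excluded windows.

| Region | Range of $s$ | Phases |
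|---|---|---|
| A | $s\le\sqrt p\,2^p/K$ | 1-FRSB for all $\eta$ |
| B | $K\sqrt p\,2^p\le s\le4^p/p$ | 1-FRSB, 2-FRSB with an atom, 1-FRSB |
| C | $s\ge K4^p/p$ | 1-FRSB, 2-FRSB with two bands, 2-FRSB with an atom, 1-FRSB |

The scales are very different from those on the sphere, where a second step appears already for $(p,s)=(4,28)$. In the following examples $p$ is large and $\beta=\infty$.

**Example 1.** If $s\le2^p$, then every mixture of the degrees $p,\dots,s$ is 1-FRSB.

**Example 2.** If $s=3^p$, then $\eta_-=p(4/27)^p$. The model is 2-FRSB with an atom for $\eta=4^{-p}$. It is 1-FRSB for $\eta=8^{-p}$ and for $\eta=1/2$.

**Example 3.** If $s=5^p$, then $\eta_-=p^225^{-p}$. The model is 2-FRSB with two bands for $\eta=20^{-p}$.

Section 3 proves estimates for all mixtures (1.2) and deduces Theorem 1. Section 4 proves Theorems 2 and 3 and Corollary 4.

We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The letter $c$ denotes positive absolute constants. The degree $p$ is always large, with $p_0$ chosen last, and
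$$\varepsilon=2^{-p}/\sqrt p .$$
Thus $\eta_+=\varepsilon$, $\eta_*=p^6\varepsilon^4$ and $\eta_-=\max(p^2s^{-2},\varepsilon^{-2}s^{-3})$.

## 3. Proof of Theorem 1

Let $\xi$ be as in (1.2). We use the time variable $t=\xi'(q)\in[0,T]$, where $T=\xi'(1)$, and view $\gamma$, $S$ and the gaps in this variable. Primes on $\xi$ denote derivatives in $q$. Primes on the other functions denote derivatives in $t$. The function $u(t,x)=\Phi(q,x)$ solves
$$u_t+\tfrac12(u_{xx}+\gamma u_x^2)=0 .$$
If $\beta<\infty$, we continue the solution to $t\ge T$ by setting $\gamma(t)=\beta$ and $u(t,x)=u(T,x)-\beta(t-T)/2$, and we put $T_\beta=\infty$. We also put $T_\infty=T$.

Write $B=u_x$ and $C=u_{xx}$. The following facts are standard [2, 9, 11]. The function $u$ is even in $x$, and $B$ increases from $-1$ to $1$ with $C>0$. All spatial derivatives of $B$ are continuous, and they are bounded when $t$ stays in a compact subset of $[0,T_\beta)$.

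Let $dX_t=\gamma B\,dt+dW_t$ with $X_0=0$. Along this diffusion, $dB=C\,dW$ and $dC=-\gamma C^2dt+C_x\,dW$. Define
$$g(t)=1-\mathbb E B(t,X_t)^2,\qquad \Delta(t)=\mathbb E C(t,X_t),\qquad w(t)=\frac1{C(t,0)},\qquad \delta(t)=1-q .$$
Then
$$g'=-\mathbb E C^2,\qquad \Delta'=\gamma g'\ \text{ a.e.},\qquad \delta'=-1/\xi''. \tag{3.1}$$
On open intervals where $\gamma$ is constant, $g$ is smooth, and we put $f=g''/(2g')$.

Let $\varphi_t$ be the density of $N(0,t)$ and $\rho_t$ the density of $X_t$. Since $du(t,W_t)=B\,dW-\frac12\gamma B^2dt$, the Girsanov density of $X$ is $\exp\int\gamma\,du$. Integrating by parts gives
$$\rho_t(x)=\varphi_t(x)\,\mathbb E\exp\Big(\gamma(t)u(t,x)-\int_{[0,t]}u\big(r,b_r+\tfrac rtx\big)\,d\gamma(r)\Big), \tag{3.2}$$
where $b$ is a Brownian bridge from $0$ to $0$ on $[0,t]$.

We need two earlier results. The first is the first-order condition for the Parisi measure.

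**Theorem 5** ([8, 13] for $\beta<\infty$; [9, 11] for $\beta=\infty$). *If $\gamma$ is the minimizer, then every point of $S$ minimizes $G(t)=\int_t^T(\delta-g)\,dr$ over $[0,T]$. If $\beta=\infty$, the minimum is $0$. If $\beta<\infty$, then $S$ has a largest point $t_{\max}<T$, and $\gamma=\beta$ from $t_{\max}$ on.*

These statements come from the fact that the derivative of the functional in an admissible direction $h$ is $\frac12\int_0^Th(\delta-g)\,dt$. For $\beta=\infty$ one takes $h=\mathbf 1_{[t,T)}$ and $h=\pm\gamma$. For $\beta<\infty$, the point $T$ is not a minimizer because $g(T)>0=\delta(T)$.

The second result holds for arbitrary $\gamma$. Define $V$ by $\rho_t=e^{\gamma(t)u-V}$, and put
$$z=-\frac{C_x}{2C},\qquad Q=z_x-\gamma C,\qquad J=z^2+\gamma C,\qquad H=J-2Q,\qquad U=V_x+z-\gamma B .$$
Let $\langle\cdot\rangle$, $\operatorname{Var}$ and $\operatorname{Cov}$ refer to the probability density on $[0,\infty)$ proportional to $\rho_tC^2$.

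**Theorem 6** (Lopatto [14, Propositions 3.1 and 4.1, (1.11), (1.15)]). *Let $\beta<\infty$, $\gamma\in\mathcal U_\beta$, $\gamma(0)>0$ and $t>0$. Then $z$ is bounded, and for $x\ge0$,*
$$Q\ge0,\qquad H_x\ge0,\qquad V_{xx}\ge0,\qquad V_{xxx}\le0 .$$
*If $\gamma$ is constant near $t$, then $f=\langle2z^2-\gamma C\rangle$ and*
$$f'=\langle Q\rangle f+\tfrac12\operatorname{Cov}\big(2z^2-\gamma C,\ J+U^2-V_{xx}\big)+\operatorname{Cov}\big(H,\ z(U+z)-Q\big). \tag{3.3}$$

In [14] this is stated for the equation of the Sherrington–Kirkpatrick model with an arbitrary distribution function. Our equation takes that form when $(t,x,u,\gamma)$ is replaced by $(\beta^2t,\beta x,\beta u,\gamma/\beta)$.

### 3.1. The width

**Lemma 7.** *Let $\beta\in(0,\infty]$, let $\gamma\in\mathcal U_\beta$ with $\gamma(0)>0$, and let $0<t<t'<T_\beta$.*

*(a) The function $w$ is nonincreasing, $\gamma w\le1$, and $B(t,x)\ge\tanh(\gamma(t)x)$ for $x\ge0$.*

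*(b) We have $w(t)\lesssim w(t')+\sqrt{t'-t}$, and $w(t)\lesssim\sqrt{T-t}$ if $\beta=\infty$. If $\gamma\le\bar\gamma$ on $[t,t')$, then $1/w(t)\le2\bar\gamma+(t'-t)^{-1/2}$.*

*(c) If $\gamma(t)^2t\ge1$, then at time $t$,*
$$\Delta\asymp\rho_t(0),\qquad g\asymp\Delta w,\qquad -g'\asymp g/w^2 .$$

*(d) There is an absolute constant $c_0>0$ with the following property. If $\gamma(t)^2t\ge1$, $\gamma$ is constant near $t$, and $|f|w^2<c_0$, then $f'>4f^2$.*

*Proof.* Suppose first that $\beta<\infty$, and take $x\ge0$ throughout. Since $(z-\gamma B)_x=Q\ge0$ and $V$ is even and convex, we have
$$z\ge\gamma B\ge0,\qquad z_x\ge0,\qquad V_x\ge0 .$$

(a) The function $C+\gamma B^2$ has derivative $-2C(z-\gamma B)\le0$, and $B\to1$ at infinity. Hence $C\ge\gamma(1-B^2)$, which gives the last two claims. The equation for $u$ gives $\partial_tC(t,0)=(CQ)(t,0)\ge0$ for almost every $t$, which gives the first.

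(b) As a function of $B\in[0,1)$, $C$ has derivative $-2z$. It is therefore concave, and it is positive. Thus
$$C\ge(1-B)/w,\qquad 1-B\le e^{-x/w}. \tag{3.4}$$
Let $h=t'-t$ and let $Z$ be standard Gaussian. We have $B_t+\frac12B_{xx}=-\gamma BC$, and $BC$ is odd and nonnegative on $x\ge0$. By Duhamel's formula, $B(t,x)\ge\mathbb EB(t',x+\sqrt hZ)$, with equality at $x=0$. Differentiating at $0$ and using (3.4),
$$\frac1{w(t)}\ge\frac{\mathbb E[ZB(t',\sqrt hZ)]}{\sqrt h}\gtrsim\frac{1-e^{-\sqrt h/w(t')}}{\sqrt h}\ge\frac1{w(t')+\sqrt h}.$$

For the last claim, start the diffusion at $(t,x)$. The martingale $B$ is bounded by $1$ and vanishes when the diffusion hits $0$. Hence $B(t,x)\le\mathbb P(x+W_r+\bar\gamma r>0\text{ for all }r\le h)$. With $\mathcal N$ the Gaussian distribution function, this probability equals
$$\mathcal N\Big(\frac{\bar\gamma h+x}{\sqrt h}\Big)-e^{-2\bar\gamma x}\mathcal N\Big(\frac{\bar\gamma h-x}{\sqrt h}\Big).$$
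Its derivative at $x=0$ is at most $2\bar\gamma+h^{-1/2}$.

(c) The statements (c) and (d) are invariant under the parabolic scaling of the equation, so we may assume $w(t)=1$. Then $\gamma(t)\le1$ and $t\ge1$.

By (3.2), $\log(\rho_t/\varphi_t)$ is $2\gamma(t)$-Lipschitz. Thus $\rho_t\gtrsim\rho_t(0)$ on $[0,2]$. Also $C\le1$, so on $[0,\frac12]$ we have $B\le\frac12$ and, by (3.4), $C\ge\frac12$. It follows that $g$, $\Delta$ and $\mathbb EC^2$ are all $\gtrsim\rho_t(0)$.

In the other direction, $(\log\rho_t)_x\le\gamma B\le z$, so $\rho_t\sqrt C\le\rho_t(0)$. For $x\ge1$ we have $C(x)\le1-B(x-1)\le e^{1-x}$. Therefore $\Delta\lesssim\rho_t(0)$. Finally, $\mathbb EC^2\le\Delta$, and $g\le2\Delta$ by (3.4).

(d) We keep the normalization $w(t)=1$. By the proof of (c), the density defining $\langle\cdot\rangle$ is $\gtrsim C^2$ on $[0,2]$, and $\gtrsim1$ on $[0,\frac12]$. Since $C(2)\le B(2)/2\le\frac12$,
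$$\langle z^2\rangle\gtrsim\int_0^2C_x^2\,dx\ge\tfrac18 .$$
The logarithmic derivative of $\rho_tC^2$ is $-(U+3z)$. Integration by parts gives $\langle z_x\rangle=\langle z(U+3z)\rangle$, that is,
$$\langle Q\rangle=f+\langle z^2\rangle+\langle zU\rangle .$$
As $U\ge0$, we obtain $a:=\langle Q\rangle\gtrsim1$ when $|f|$ is small enough.

We have $J_x=2zQ\ge0$ and $U_x=V_{xx}+Q\ge0$. So $J$, $H$ and the three functions
$$(2z^2-\gamma C)-2J=-3\gamma C,\qquad U^2-V_{xx},\qquad z(U+z)-Q-\tfrac12H=zU+\tfrac12z^2-\tfrac12\gamma C$$
are all nondecreasing. Nondecreasing functions have nonnegative covariance, so (3.3) yields
$$f'\ge af+\Sigma,\qquad \Sigma:=\operatorname{Var}J+\tfrac12\operatorname{Var}H .$$

We claim that $\Sigma\gtrsim a^2$. Since $Q=(J-H)/2$, we have $\operatorname{Var}Q\le\Sigma$. Hence $P(x)=\int_0^xQ$ satisfies $|P(x)-ax|\lesssim\sqrt\Sigma$ on $[0,\frac12]$. So either $\Sigma\gtrsim a^2$, or $|P(x)-ax|\le a/16$ on this interval. In the second case $J_x=2zQ\ge2PP_x$ gives
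$$J(\tfrac38)-J(\tfrac18)\ge P(\tfrac38)^2-P(\tfrac18)^2\ge a^2/16 .$$
The intervals $[0,\frac18]$ and $[\frac38,\frac12]$ both have probability $\gtrsim1$, and $J$ is monotone. Therefore $\operatorname{Var}J\gtrsim a^4\gtrsim a^2$, and the claim follows.

We conclude that $f'\ge a(ca-|f|)$. Undoing the scaling, there is $c_0\in(0,\frac14)$ such that
$$|f|w^2<c_0\quad\Longrightarrow\quad f'w^4\ge c_0 . \tag{3.5}$$
This implies (d).

It remains to treat $\beta=\infty$. Apply the above with $\beta=n$ and $\gamma_n=\min(\gamma,n)$. On $[0,T]$ the solutions satisfy
$$|u_n-u|\le \frac{\log2}n+\frac12\int_0^T(\gamma-\gamma_n)\,dt\longrightarrow0 .$$
On compact time intervals in $[0,T)$, the coefficients $\gamma_n$ are bounded and $|\partial_xu_n|\le1$. Parabolic regularity bounds all higher spatial derivatives there, uniformly in $n$. By interpolation these derivatives converge uniformly, and the diffusions converge by Gronwall's inequality.

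By Itô's formula, $g$, $\Delta$, $g'$, and also $g''$ and $g'''$ where $\gamma$ is constant, are expectations of polynomials in these derivatives. So they converge, as do $w$ and, by (3.2), $\rho_t(0)$. Thus (a)–(c) and (3.5) pass to the limit. The bound $w(t)\lesssim\sqrt{T-t}$ follows by taking $t'=T$, where $w_n(T)=1/n$. ∎

Set $F(t)=\int_t^{T_\beta}g\,dr$.

**Lemma 8.** *In the setting of Lemma 7, suppose $\gamma(t)^2t\ge1$.*

*(a) At time $t$ we have $F\asymp gw^2\asymp\Delta w^3$.*

*(b) If $\gamma\le\bar\gamma$ on $[t,t')$ and $\bar\gamma^2(t'-t)\le M$, then $\Delta(t')\ge c_M\Delta(t)$, where $c_M>0$ depends only on $M$.*

*Proof.* (a) By Lemma 7(a) and (c), $-g'/g\gtrsim w(t)^{-2}$ at all later times. This gives the upper bound. By Lemma 7(b), for small $c$ the interval $[t,t+cw(t)^2]$ lies in $[0,T_\beta)$, and $w\asymp w(t)$ on it. Then $g\asymp g(t)$ on this interval, which gives the lower bound.

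(b) By (3.1) and Lemma 7, for almost every $r\in[t,t')$,
$$-\frac{\Delta'(r)}{\Delta(r)}\asymp\frac{\gamma(r)}{w(r)}\le2\bar\gamma^2+\frac{\bar\gamma}{\sqrt{t'-r}} .$$
The integral of the right side is at most $2M+2\sqrt M$. ∎

### 3.2. The first gap

From now on $\gamma$ is the minimizer. Put
$$\theta(t)=\int_t^T\delta\,dr=1-\xi(q)-(1-q)\xi'(q).$$
By Theorem 5 there is a constant $\omega\ge0$, equal to $0$ when $\beta=\infty$, such that
$$F\le\Theta:=\theta+\omega\quad\text{on }[0,T),\qquad\text{with equality on }S. \tag{3.6}$$
The conditions $G'=0$ and $G''\ge0$ give
$$g=\delta,\qquad -g'\le1/\xi''\qquad\text{on }S\setminus\{0\}. \tag{3.7}$$
At a non-isolated point of $S$, the function $g-\delta$ has accumulating zeros, so the inequality in (3.7) is an equality.

**Proposition 9.** *Suppose $S$ contains a positive point. Then it has a smallest positive point $t_1$. Moreover $m:=\gamma(0)$ lies in $[1,2]$, $t_1\ge p-1$, and*
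$$\Delta(t)\asymp2^{-t}/\sqrt t\qquad\text{for }1\le t\le t_1 .$$

*Proof.* By (3.1), $1-g=O(t)=O(q^2)$ as $q\to0$. So (3.7) fails for small $q>0$, and $t_1$ exists. Let $q_1$ be the corresponding overlap and put $L=m^2t_1$. By (3.2),
$$\rho_t(x)=\varphi_t(x)e^{m(u(t,x)-u(0,0))},\qquad 0<t\le t_1 . \tag{3.8}$$

*Step 1: $L$ is large.* Work at time $t_1$. For $x\ge v\ge0$ we have $x-v\le\sqrt{x^2-v^2}$. So (3.8) and $|B|\le1$ give
$$\int_v^\infty x\rho_{t_1}(x)\,dx\le t_1k(L)\rho_{t_1}(v),\qquad k(L):=\int_0^\infty re^{\sqrt Lr-r^2/2}\,dr .$$
Since $B(x)^2\le x\int_0^xC^2$, it follows from (3.7) that
$$q_1=\mathbb EB^2\le k(L)\,t_1\,\mathbb EC^2\le k(L)\frac{\xi'(q_1)}{\xi''(q_1)}\le\frac{k(L)\,q_1}{p-1}.$$
Thus $k(L)\ge p-1$, and $L\to\infty$ as $p\to\infty$. In particular $m>0$, so $0\in S$ and Lemmas 7 and 8 apply.

*Step 2: the density.* For $0<t\le t_1$, Lemma 7(a) shows that $mu(t,x)$ equals $m|x|+r(|x|)$ up to an additive constant, where
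$$0\le r(x):=m\int_x^\infty(1-B)\le\log(1+e^{-2mx}).$$
By (3.8), $\rho_t(0)\asymp e^{-m^2t/2}/\sqrt t$. At time $t_1$, the identities (3.6) and (3.7) and the two lemmas then give
$$\delta(t_1)\lesssim\rho_{t_1}(0)/m\lesssim e^{-L/2},\qquad m^2\theta(t_1)\le m^2F(t_1)\lesssim\delta(t_1). \tag{3.9}$$

*Step 3: the value of $m$.* We compute $\mathcal E=\mathbb E\log(\rho_{t_1}/\varphi_{t_1})(X_{t_1})$ in two ways. By (3.8), Itô's formula, and (3.6) at $0$ and $t_1$,
$$\mathcal E=\frac{m^2}2\int_0^{t_1}(1-g)\,dt=\frac L2-\frac{m^2}2\big(1-\theta(t_1)\big).$$

Next let $Y\sim N(L,L)$ and $D=\mathbf 1_{Y>0}e^{r(Y/m)}-1$, with $r$ taken at time $t_1$. The law of $m|X_{t_1}|$ is the law of $Y$ reweighted by $(1+D)/(1+\mathbb ED)$, and
$$\log\frac{\rho_{t_1}}{\varphi_{t_1}}(x)=m|x|-\frac L2-\log2+r(|x|)-\log(1+\mathbb ED).$$
We have $|D|\le\min(1,e^{-2Y})$, so $\mathbb ED^2\le\mathbb Ee^{-Y}=e^{-L/2}$. The Cauchy–Schwarz inequality gives $\mathcal E=L/2-\log2+O(\sqrt Le^{-L/4})$. Comparing the two expressions and using (3.9),
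$$m^2=2\log2+O(\sqrt Le^{-L/4}).$$
Hence $m\in[1,2]$, and $e^{-m^2t/2}\asymp2^{-t}$ for $t\le t_1\le L$. Together with Lemma 7(c), this proves the estimate for $\Delta$.

Finally,
$$t_1=\xi'(q_1)\ge p\,\xi(q_1)=p\big(1-\theta(t_1)-t_1\delta(t_1)\big)\ge p\big(1-O(Le^{-L/2})\big).$$
This first gives $L\ge t_1\ge p/2$, and then $t_1\ge p-1$. ∎

Whenever $t_1$ appears below, $S$ is assumed to contain a positive point. The condition $\gamma(t)^2t\ge1$ then holds for all $t\ge1$, and we have
$$\Delta w^3\lesssim\Theta\ \text{ on }[1,T),\qquad\quad w\le1,\quad\Delta\lesssim\varepsilon,\quad\delta\lesssim\varepsilon\ \text{ on }[t_1,T). \tag{3.10}$$
On $S\setminus\{0\}$, combining (3.6) and (3.7) with Lemmas 7 and 8 gives
$$w^2\asymp\frac\Theta\delta,\qquad \Delta^2\asymp\frac{\delta^2}{w^2}\asymp\frac{\delta^3}\Theta,\qquad \xi''\delta\lesssim w^2 . \tag{3.11}$$
At non-isolated points the last relation improves to
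$$\xi''\delta\asymp w^2 . \tag{3.12}$$

### 3.3. The gap criterion

We call a gap $(a,b)$ *inner* if $a\ge t_1$.

**Proposition 10.** *Let $(a,b)$ be an inner gap.*

*(i) At some point of $(a,b)$ we have*
$$w^2\lesssim\xi''g,\qquad \xi''\lesssim\xi'''g,\qquad 1\lesssim\xi'''\Delta^2 .$$

*(ii) We have $s\,\delta(a)>y_-$, where $y_-\in(0,\frac12)$ is an absolute constant.*

*(iii) If $b-a\le Mw(a)^2$, then $\delta(a)/\delta(b)$ is bounded in terms of $M$ alone.*

*Proof.* (i) By (3.7), the positive function $g'/\delta'$ is at most $1$ at $a$ and $b$. Its average over $[a,b]$ with respect to $-d\delta$ is $1$. So it attains its maximum at an interior point, where it is at least $1$. At that point, Lemma 7(c) gives $w^2\lesssim\xi''g$.

The first and second order conditions for the maximum of $\log(g'/\delta')$ read
$$f=-\frac{\xi'''}{2\xi''^2},\qquad f'\le\frac{\xi'''^2}{\xi''^4}-\frac{\xi''''}{2\xi''^3}\le4f^2 .$$
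By Lemma 7(d), $\xi''^2\lesssim\xi'''w^2$. The other two inequalities follow from this, from $w^2\lesssim\xi''g$, and from $g\asymp\Delta w$.

(ii) On the gap, $g\le g(a)=\delta(a)$ and $\xi'''/\xi''\le s/q\le2s$. Apply (i).

(iii) On the gap, $\gamma=\gamma(a)\le1/w(a)$. Lemma 8(b) and (3.11) bound the value of $\delta^3/\Theta$ at $a$ by a multiple of its value at $b$. Now
$$\frac\Theta{\delta^2}=\int_0^1v\,\xi''(1-v\delta)\,dv+\frac\omega{\delta^2}$$
is nonincreasing in $\delta$. So the ratio of those two values is at least $\delta(a)/\delta(b)$. ∎

For $t\ge t_1$ we have $\xi''\ge1$, so (3.11) gives $\gamma\le1/w\lesssim\delta^{-1/2}$ on $S\setminus\{0\}$. As $\gamma$ is constant off $S$ and $m\le2$, it follows that
$$\gamma(t)\lesssim\sqrt s\qquad\text{whenever }s\,\delta(t)\ge y_- . \tag{3.13}$$

**Lemma 11.** *If $\beta=\infty$, then $\sup S=T$. If $\beta<\infty$ is large enough in terms of $\xi$, then $t_{\max}$ is positive and not isolated in $S$, and $\Theta(t_{\max})\lesssim\beta^{-2}$. In particular $t_{\max}\to T$ and $\omega\to0$ as $\beta\to\infty$.*

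*Proof.* Let $\beta=\infty$. Then $S$ contains a positive point by [5]. If $\sup S<T$, then $\gamma$ is bounded. As $t\to T$, $\Delta$ stays bounded below by Lemma 8(b), and so does $w/\sqrt{T-t}$ by Lemma 7(b). But $\Theta=\theta=O((T-t)^2)$, which contradicts (3.10).

Let $\beta<\infty$. For $t\ge t_{\max}$ we have $w=1/\beta$. If $S=\{0\}$, then
$$1\le\Theta(0)=F(0)\le\beta^{-2}+F(\beta^{-2})\lesssim\beta^{-2}$$
by Lemma 8(a). So $t_{\max}>0$ for large $\beta$, and (3.11) gives $\Theta(t_{\max})\lesssim\beta^{-2}$.

If $t_{\max}$ is isolated, it is the right endpoint of a gap. By Proposition 10(ii) and (3.13), $\gamma\lesssim\sqrt s$ on $[0,t_{\max})$. Lemma 8(b), applied from time $1$, bounds $\Delta(t_{\max})$ below in terms of $\xi$ alone. On the other hand, (3.11) gives $\Delta\le\xi''\Delta\lesssim w=1/\beta$ at $t_{\max}$. So $\beta$ is bounded. ∎

*Proof of Theorem 1.* Suppose there is an inner gap. Proposition 10 and (3.10) give $s\varepsilon\gtrsim1$ and $\xi'''(1)\varepsilon^2\gtrsim1$. For large $K$ this contradicts either hypothesis. Hence $S\setminus\{0\}$ is empty, a point, or a band. By Lemma 11 it is a band at zero and low temperature. ∎

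## 4. The Ising $p+s$ model

Let $\xi$ be as in (1.1), and put
$$y=s\delta,\qquad \kappa=\eta s,\qquad R=\eta s^2/p^2,\qquad\text{so that}\qquad p^2\delta=\kappa y/R .$$
Note that $y$ decreases with time. A subscript $1$ denotes evaluation at $t_1$.

The quantity $1-q^k-k\delta q^{k-1}$ is the probability that a binomial $(k,\delta)$ variable is at least $2$. Therefore
$$\theta\asymp\lambda\min(1,p^2\delta^2)+\eta\min(1,y^2). \tag{4.1}$$
On $[t_1,T)$ we have $\delta\lesssim\varepsilon$, so $q^p\asymp1$ and $q^{s-3}\lesssim e^{-y}$. If $\eta\le\frac12$, then for $t_1\le t<t'<T$,
$$p^2\lesssim\xi''\lesssim p^2(1+Re^{-y}),\qquad \frac{\xi'''\delta}{\xi''}\lesssim p\varepsilon+Rye^{-y},\qquad t'-t\lesssim\kappa\Big(\frac{y(t)}R+e^{-y(t')}\Big). \tag{4.2}$$

### 4.1. The 1-FRSB phase

**Proposition 12.** *There is an absolute constant $K_1$ such that, for every $\beta$, there is no inner gap if $\eta\le\eta_-/K_1$ or $\eta\ge K_1\eta_+$.*

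*Proof.* There are three cases.

Suppose $\eta\ge K_1\varepsilon$. By (4.1), (3.10) and (3.11),
$$\eta\min(1,y_1^2)\lesssim\Theta_1\asymp\delta_1w_1^2\lesssim\varepsilon .$$
For large $K_1$ this forces $y_1\le y_-$, and Proposition 10(ii) applies.

Suppose $\eta s^3\varepsilon^2\le1/K_1$. Then $\xi'''(1)\varepsilon^2\le p^3\varepsilon^2+1/K_1$, and Proposition 10(i) with (3.10) applies.

Suppose finally that $R\le1/K_1$. Then $\eta\le\frac12$ and $\xi''\asymp p^2$ on $[t_1,T)$. For an inner gap $(a,b)$, (3.11) gives $b-a\lesssim p^2\delta(a)\lesssim w(a)^2$. By Proposition 10(iii), $g\lesssim\delta$ on the gap. Proposition 10(i) and (4.2) now give $1\lesssim p\varepsilon+R$, which is false when $p$ and $K_1$ are large. ∎

### 4.2. The two-gap criterion

For the rest of the paper we assume $K\eta_-\le\eta\le\frac12$. In particular
$$R\ge K,\qquad \eta s^3\varepsilon^2\ge K. \tag{4.3}$$
Put $\Omega=1+\omega/\eta$. By (4.1) and (3.11), at times $t\ge t_1$ with $y\ge y_-$,
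$$\Theta\asymp\eta\Big(\Omega+\frac{y^2}R\Big),\qquad\text{and if }t\in S,\qquad w^2\asymp\kappa\Big(\frac\Omega y+\frac yR\Big). \tag{4.4}$$
For $1\ll y\ll\sqrt R$, the last expression increases with time, whereas $w$ does not. This is what opens the second gap.

We fix a large absolute constant $y_+\ge10$ before choosing $K$. It must be large enough for Step 1 below and for the proof of Corollary 4, and it must make the following implication valid on $[t_1,T)$:
$$y\ge y_+\ \text{ and }\ \kappa/y\lesssim\xi''\delta\quad\Longrightarrow\quad R\lesssim y^2\ \text{ and }\ \xi''\lesssim p^2 . \tag{4.5}$$
Indeed, by (4.2) the hypothesis gives $1/y\lesssim y/R+ye^{-y}$, and the last term can be absorbed for large $y$. We use (4.5) twice, each time with an implied constant that does not depend on $y_+$.

**Proposition 13.** *For every $\beta$, no positive point of $S$ satisfies $y_-\le y\le y_+$. Each of the sets*
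$$S_+=\{t\in S:t>0,\ y>y_+\},\qquad S_-=\{t\in S:t>0,\ y<y_-\}$$
*is empty or connected.*

*Proof.* The set $S_-$ is empty or connected by Proposition 10(ii).

*Step 1: there is no gap between two points of $S_+$.* Let $(a,b)$ be such a gap. By (4.2), (4.4) and the monotonicity of $w$,
$$b-a\lesssim\kappa\Big(\frac{y(a)}R+\frac1{y(b)}\Big)\lesssim w(a)^2+w(b)^2\le2w(a)^2 .$$
Proposition 10(iii) gives $y(a)\asymp y(b)$. Hence $g\asymp\delta$ and $w^2\gtrsim\kappa/y$ throughout $[a,b]$.

At the point provided by Proposition 10(i) we have $\kappa/y\lesssim\xi''\delta$. So $R\lesssim y^2$ by (4.5), and then (4.2) gives
$$1\lesssim\xi'''\delta/\xi''\lesssim p\varepsilon+y^3e^{-y}.$$
This is false when $y_+$ and $p$ are large.

*Step 2: the range $[y_-,y_+]$ is avoided.* Implied constants may now depend on $y_+$. Suppose a positive point $t_*\in S$ has $y(t_*)\in[y_-,y_+]$. For $t\in S\cap[t_1,t_*]$, (4.4) gives
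$$\kappa\Omega\lesssim w(t_*)^2\le w(t)^2\asymp\kappa\Big(\frac\Omega y+\frac yR\Big).$$
So there is an absolute constant $K_2\ge y_+$ such that each of these points satisfies $y\le K_2$ or $y\ge R/K_2$. The two alternatives are disjoint when $K$ is large.

Suppose $y_1\ge R/K_2$. Then there is an inner gap $(a,b)$ with $y(a)\ge R/K_2$ and $y(b)\le K_2$. By (4.2) and (4.4),
$$b-a\lesssim\kappa\big(y(a)/R+1\big)\lesssim w(a)^2 .$$
Proposition 10(iii) gives $R\lesssim1$, contradicting (4.3).

Suppose instead that $y_1\le K_2$. Then $\kappa\lesssim w_1^2\le1$, so $t_1\le T\le p+\kappa\le p+O(1)$. By Proposition 9, (3.11) and (4.4),
$$\varepsilon^2\lesssim\Delta_1^2\asymp\delta_1^3/\Theta_1\lesssim1/(\eta s^3).$$
This also contradicts (4.3). ∎

The next proposition says that, below $\eta_+$, the first gap ends before $y$ reaches $y_+$.

**Proposition 14.** *If $\eta\le\eta_+/K$ and $S$ contains a positive point, then $t_1\in S_+$.*

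*Proof.* Otherwise $y_1<1$ by Proposition 13, so $q_1^{s-1}\ge\frac13$. Put $h=\min(1,\kappa/6)$, and let $t<t_1$ be the time at which $\kappa q^{s-1}=h$. Then
$$t\le p+1,\qquad t_1-t\ge\kappa/3-h\ge h,\qquad y\le2\log\max(\kappa,6).$$
Since $\eta_-\le\eta_+$, we have $s\ge1/\varepsilon\ge p^2$. Thus $R\ge\max(\kappa,1)\gtrsim y^2$, and so $p^2\delta^2=\eta y^2/R\lesssim\eta$. This shows that $t\ge1$ and, by (4.1), that $\theta(t)\lesssim\eta$.

Proposition 9 gives $\Delta(t)\gtrsim\varepsilon$. Lemma 7(b) gives $w(t)\gtrsim\sqrt h$. Moreover $\omega\le\Theta_1\asymp\delta_1w_1^2\le w(t)^2/s$. Inserting these bounds in (3.10) yields
$$\varepsilon w(t)^3\lesssim\eta+w(t)^2/s .$$
Divide by $w(t)^2$ and use $1/s\le\eta/h$. We obtain $\varepsilon h^{3/2}\lesssim\eta$.

If $h=1$, this contradicts $\eta\le\varepsilon/K$. If $h=\kappa/6$, it says that $\eta s^3\varepsilon^2\lesssim1$, which contradicts (4.3). ∎

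### 4.3. The 2-FRSB criterion

It remains to decide whether $S_+$ is a point or a band. By (3.10) and (3.11) we have $\delta_1^2\lesssim\varepsilon^2w_1^2$. Consequently
$$w_1^2\lesssim p^2\delta_1\ \text{ and }\ \eta\lesssim p^2\delta_1^2\quad\Longrightarrow\quad\delta_1\lesssim p^2\varepsilon^2\ \text{ and }\ \eta\lesssim\eta_* . \tag{4.6}$$

**Proposition 15.** *Suppose $t_1\in S_+$.*

*(i) If $\eta\ge K\eta_*$, then $S_+=\{t_1\}$.*

*(ii) If $\eta\le\eta_*/K$ and $\omega\le\eta$, then $S_+$ is a band.*

*Proof.* (i) If $S_+$ is a band, then (3.12) and (4.4) give $\kappa/y_1\lesssim w_1^2\asymp\xi''(q_1)\delta_1$. By (4.5), we have $w_1^2\lesssim p^2\delta_1$ and $R\lesssim y_1^2$. The latter means $\eta\lesssim p^2\delta_1^2$. So $\eta\lesssim\eta_*$ by (4.6), a contradiction.

(ii) Suppose $S_+=\{t_1\}$. We will show that (3.10) fails at a later time.

We have $\kappa q_1^{s-1}\lesssim\kappa/y_1\lesssim w_1^2\le1$. Hence $t_1\le p+O(1)$ and $\Delta_1\asymp\varepsilon$. Since $\Theta_1\gtrsim p^2\delta_1^2$, (3.11) gives $\delta_1\gtrsim p^2\varepsilon^2$. Therefore
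$$y_1^2/R=p^2\delta_1^2/\eta\gtrsim\eta_*/\eta\ge K .$$
Fix a small absolute constant $\alpha\in(0,1)$, and take $K$ large enough that $\alpha y_1\ge\sqrt R$. Let $t$ and $t'$ be the times at which $y=\alpha y_1$ and $y=\alpha y_1/2$. The implied constants below do not depend on $\alpha$.

By Proposition 13, $\gamma$ is constant on $[t_1,t']$, and its value is at most $1/w_1$. Since $\Omega\le2$, (4.4) gives
$$w_1^2\asymp\kappa y_1/R=p^2\delta_1,\qquad \Theta(t)\asymp\alpha^2\Theta_1 .$$
As $e^{-y(t)}\le1/y(t)\le y_1/R$, (4.2) gives $t-t_1\lesssim w_1^2$. So $\Delta(t)\gtrsim\Delta_1$ by Lemma 8(b). Also $t'-t\gtrsim\alpha p^2\delta_1\asymp\alpha w_1^2$, so $w(t)\gtrsim\sqrt\alpha\,w_1$ by Lemma 7(b). Thus
$$\alpha^{3/2}\Theta_1\asymp\alpha^{3/2}\Delta_1w_1^3\lesssim\Delta(t)w(t)^3\lesssim\Theta(t)\asymp\alpha^2\Theta_1 ,$$
which is false for small $\alpha$. ∎

*Proof of Theorems 2 and 3.* Take $K\ge K_1$, and take $p_0$ large enough that $K\eta_+\le\frac12$.

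Under the hypothesis of Theorem 2(i), there is no inner gap at any temperature, by Proposition 12. With Lemma 11 this proves Theorem 2(i) and the second assertion of Theorem 3. In all remaining cases of Theorem 3 we have $K\eta_-\le\eta\le\frac12$, and Proposition 13 leaves room for at most two gaps.

Now consider cases (ii) and (iii) of Theorem 2. In both we have $\eta\le\eta_+/K$. At zero and low temperature, Lemma 11 and Proposition 13 show that $S_-$ is a band and that $\omega\le\eta$. When $\beta=\infty$, this band extends to $q=1$. The set $S_+$ is nonempty by Proposition 14. By Proposition 15, it is a point in case (ii) and a band in case (iii). The gap between $S_+$ and $S_-$ contains the point $y=1$, that is, $q=1-1/s$. ∎

*Proof of Corollary 4.* For $\beta<\infty$, let $\mu_\beta=\beta^{-1}d\gamma$ and $\pi(\beta)=\mu_\beta([0,1-1/s])$. The probability measure $\mu_\beta$ is the unique minimizer of a jointly continuous functional on a compact space, so it is weakly continuous in $\beta$. It has no atom at $1-1/s$ by Proposition 13. Hence $\pi$ is continuous.

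For $\beta<1$, Proposition 9 forces $S=\{0\}$, so $\pi(\beta)=1$. By (3.13), $\pi(\beta)\to0$ as $\beta\to\infty$. There is therefore an open interval on which $\frac12<\pi(\beta)<1$. Fix $\beta$ in this interval.

By Propositions 13–15, $S=\{0,t_1\}\cup S_-$, where $S_-$ is nonempty and connected, and $\gamma(t_1)>\beta/2$. Lemma 7(a) gives $1/\beta\le w\le2/\beta$ on $[t_1,\infty)$. Let $t_2=\min S_-$, $y_2=y(t_2)$ and $A=\kappa\beta^2$. It suffices to show that $t_2$ is isolated. The implied constants below do not depend on $y_+$.

By Lemma 7(c), (3.6) and (4.1),
$$w_1^2\delta_1\asymp\beta^{-2}\big(\delta_1-\delta(t_2)\big)\asymp\int_{t_1}^{t_2}g\,dt\le\theta_1\lesssim p^2\delta_1^2+\eta .$$
If $p^2\delta_1^2\ge\eta$, then (4.6) applies and contradicts $\eta\ge K\eta_*$. Hence $w_1^2\delta_1\lesssim\eta$, that is, $y_1\lesssim A$.

Next, $t_2-t_1\ge\kappa(\frac13-2e^{-y_+})\gtrsim\kappa$. On this interval $-g'/g\asymp\beta^2$, so
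$$y_2\le y_1e^{-cA}\lesssim Ae^{-cA}.$$
If $t_2$ is not isolated, then (3.12) and (4.2) give $\beta^{-2}\lesssim\kappa y_2$. Thus $1\lesssim A^2e^{-cA}$, which forces $A\lesssim1$ and then $y_1\lesssim1$. This contradicts $y_1>y_+$ when $y_+$ is large. Therefore $S=\{0,t_1,t_2\}$. ∎
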